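# Variability Collapse Without Optimality: Noisy Gradient Descent Collapses the Features of Any Network Head

Claude

*Autonomous unpublished manuscript*

## Abstract

Within-class variability collapse (DNC1) is observed even when training ends at a suboptimal solution and the other properties of deep neural collapse fail. Existing proofs do not explain this, since they need global optimality, linear final layers or a shallow network. We prove DNC1 for an arbitrary head. Take any network that begins with a linear map, any bounded loss, and nearly orthogonal inputs with a common component. Noisy gradient descent with weight decay, started anywhere, reduces the within-class variance to the level of the injected noise, with a sharp leading constant. At fixed temperature, the time needed is linear in the number of samples and independent of depth and width, whereas reaching a global optimum can take exponential time. For standard ReLU networks this yields DNC1 in every hidden layer in polynomial time. On Gaussian mixtures it also yields collapse on test data and generalization, even from a starting point that only memorizes. Finally, at every global optimum of the deep unconstrained features model, the features of a class coincide up to sign. They coincide exactly if the model has a bias, non-negative features or a smoothed ReLU.

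## 1 Introduction

Why does a trained network forget everything about a sample except its class? This loss of within-class variability is the first of the four properties of neural collapse [18]. It also appears in earlier layers [20], where it is called DNC1. The usual explanation treats the features as free variables [16], computes the global optimum of the resulting problem, and observes that it is collapsed.

Súkeník, Lampert and Mondelli [21] showed that this explanation breaks down in deep non-linear models. In the deep unconstrained features model (DUFM), low-rank solutions beat the orthogonal frame. Gradient descent reaches many different solutions, with different ranks and losses. Yet all of their runs ended with DNC1. They proved that global optima collapse in the last layer and asked whether the same holds in every layer. Their experiments raise a larger question: why is there variability collapse when the solution is *not* optimal?

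We show that *DNC1 needs no optimality and no knowledge of the head*. Our main result (Theorem 5) concerns Langevin dynamics with weight decay on $N$ nearly orthogonal inputs. The first layer is a linear map, and the rest of the network is arbitrary. At temperature $T$ per sample, the within-class variance in each direction falls to a fraction of order $T$ of the natural feature scale. This takes $O(Ne^{2/T}/T)$ weight-decay times. By contrast, a barrier in the weights of the head can hold the dynamics for time $e^{\Omega(N/T)}$. Thus the variability collapses within whichever basin training happens to occupy.

We derive two consequences for ReLU networks with standard weight decay and any depth, widths and number of classes. First, once the regularized loss is small, further noisy training keeps the fit and makes the DNC1 metric vanish in all hidden layers, in time $O(N^2\log N/\lambda)$, where $\lambda$ is the weight decay (Theorem 7). Second, on high-dimensional Gaussian mixtures, test features collapse too and the network generalizes (Theorem 8). This holds even if the starting network has chance-level test error.

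The same mechanism applies to the question of [21]. For any head and any loss, two optimal features of the same class are equal or opposite (Theorem 4). We exclude the second alternative in several standard versions of the model. For the bias-free ReLU DUFM with three or more layers we exclude it only under an extra condition, so in that model we settle the question only up to sign.

## 2 Related work

**Neural collapse at optima.** Collapse is optimal for one layer of unconstrained features, where the landscape is benign [29], and for the binary DUFM [23]. Depth favors other class-mean geometries when there are more classes [21, 9, 10]. Besides last-layer collapse, [21] proves approximate DNC1 for a smoothed ReLU. Approximate collapse holds at the optima of deep residual networks and transformers [22]. Zangrando et al. [28] prove optimality of DNC1, and construct loss-decreasing paths to it, for a constrained representation cost with invertible activations. Their constraints exclude low-rank solutions.

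**Neural collapse under training.** End-to-end guarantees exist for wide networks ending in linear layers [13], and for two-layer ReLU networks on orthogonally separable data [15]. The closest result is by Wu and Mondelli [26]. They prove last-layer variability collapse for noisy training of a mean-field two-layer network followed by a linear layer, together with small test error on well-separated data. The results of [13, 26] allow more general inputs than ours and also prove that the data get fitted. Ours allow every architecture above the first layer and every starting point, and cover all hidden layers. Collapse on test data fails in general [12]. A transition from memorization to generalization is proved for two-layer networks in [27].

**Langevin dynamics without mixing.** General global guarantees for Langevin dynamics are exponentially slow [19], and the recent bounds for deep networks in [24] rely on the neural tangent kernel. We use instead the fast decay of the time-averaged Fisher information [2], which controls conditional distributions [5]. Liu et al. [14] combine this idea with a Hubbard–Stratonovich decomposition (see also [3]) to study spiked Ising models, and we borrow that combination. At equilibrium and with a frozen head, our variance bound is a mean-field relative of the infrared bound [8]. Here it is proved out of equilibrium, while the loss seen by each sample is itself being trained.

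## 3 Preliminaries

Sample $i\in[N]$ has class $c(i)\in[K]$, and class $c$ has $n_c$ samples. Let $P$ be the $N\times N$ orthogonal projection that subtracts class means, and let $w=\mathbf 1_N/\sqrt N$. For a feature matrix $Z$ with columns $z_i$, the within-class covariance is $\Sigma_W(Z)=ZPZ^\top/N$. Let $\Sigma_B(Z)$ be the between-class covariance. The *DNC1 metric* is $\operatorname{tr}\Sigma_W/\operatorname{tr}\Sigma_B$. We have

$$\|ZP\|_F^2=\sum_c\frac1{2n_c}\sum_{c(i)=c(j)=c}|z_i-z_j|^2. \tag{1}$$

Hence a map with Lipschitz constant $C$ multiplies $\operatorname{tr}\Sigma_W$ by at most $C^2$, and it suffices to control the first layer.

**Definition 1.** Let $X\in\mathbb R^{D\times N}$ be the inputs, $W\in\mathbb R^{d\times D}$ the first layer and $H=WX$ the features, with columns $h_i$. A *head* is a family of locally Lipschitz functions $\ell_c:\mathbb R^d\times\mathbb R^p\to[0,1]$. With $\omega=(W,\theta)$ and $\lambda>0$, the objective is

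$$\mathcal L(\omega)=\mathcal L_F(\omega)+\frac\lambda2|\omega|^2,\qquad \mathcal L_F(\omega)=\frac1N\sum_{i}\ell_{c(i)}(h_i;\theta).$$

The function $\ell_c$ contains the loss and all layers after the first, which may include activations, skip connections, layer normalization or attention. Our running example is the truncated square loss $\min\{\frac12|f-e_c|^2,1\}$ of the network output $f$. The choice $X=I_N$ gives unconstrained features. Truncation does not change the global optima of the DUFM, because the zero feature already has loss $1/2$.

**Definition 2.** For $\kappa>0$ and $0\le\varepsilon\le\frac12$, the inputs are *$(\kappa,\varepsilon)$-orthogonal* if

$$X^\top X\succeq(1-\varepsilon)(I+\kappa ww^\top),\qquad PX^\top XP\preceq(1+\varepsilon)P.$$

Orthonormal inputs with an appended bias coordinate have $X^\top X=I+\mathbf 1\mathbf 1^\top$. They are $(N,0)$-orthogonal for every labeling. High-dimensional Gaussian mixtures give another example (Section 6).

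**Definition 3.** Fix a temperature $T\in(0,1]$, a horizon $t>0$ and any point $\omega^\circ$. Put $\tau=T/(N\lambda)$. *Noisy gradient descent* runs

$$d\omega_s=-\nabla\mathcal L(\omega_s)\,ds+\sqrt{2T/N}\,dB_s,\qquad \omega_0\sim\mathcal N(\omega^\circ,\tau I),$$

and outputs $\omega_s$ at a uniformly random time $s\in[0,t]$. Its *initial loss* is $F=\mathbb E\,\mathcal L_F(\omega_0)+\frac\lambda2|\omega^\circ|^2$.

For non-smooth heads, the process is the reversible diffusion specified in Appendix A.2. The number $\tau$ is the *noise floor*: it is the stationary variance of a parameter that does not affect the fit.

## 4 Global optima collapse for every head

We begin with the static version of the mechanism. For arbitrary real-valued functions $g_c$ and $R$, and for $\lambda_H,\lambda_W>0$ and $\lambda_b\ge0$, consider

$$\min\ \frac1N\sum_i g_{c(i)}(W_1h_i+b;\theta')+\frac{\lambda_H}2\|H\|_F^2+\frac{\lambda_W}2\|W_1\|_F^2+\frac{\lambda_b}2|b|^2+R(\theta'). \tag{2}$$

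The $L$-DUFM of [21] is the case where $b=0$, $R$ is weight decay on $W_2,\dots,W_L$, and $g_c(z)=\frac12|W_L\sigma(\cdots W_2\sigma(z)\cdots)-e_c|^2$.

**Theorem 4.** *At any global minimizer of (2), the following hold for all samples $i,j$ of the same class.*

1. *If $b$ is fixed to zero, then $h_i=\pm h_j$.*
2. *If $b$ is trained, then $h_i=h_j$. The same holds if $H$ is constrained to be entrywise non-negative.*
3. *In the $L$-DUFM with $L\ge2$, each of the following conditions implies $h_i=h_j$:*
   - *(a) $W_1H$ is entrywise non-negative;*
   - *(b) $\sigma$ is continuously differentiable and vanishes on $(-\infty,0]$;*
   - *(c) $\sigma$ is the ReLU and no training pre-activation produced by $W_2,\dots,W_{L-1}$ equals zero.*

Equality of the first features gives DNC1 in all layers. Condition (a) is the non-negativity of intermediate pre-activations reported in the experiments of [21]. Condition (b) turns the approximate collapse of [21, Theorem 8] into exact collapse.

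*Proof sketch.* As in [21], replacing $h_i$ by $h_j$ gives a second minimizer with the same weights. The usual next step is to compare gradients, which need not exist. However, the fit is constant along changes of basis between $H$ and $W_1$, so the objective is smooth in those directions. This gives the balancedness identity $\lambda_HHH^\top=\lambda_WW_1^\top W_1$ (cf. [7]) at both minimizers. Subtracting yields $h_ih_i^\top=h_jh_j^\top$. The full proof is in Appendix A.1.

## 5 Variability collapse does not need optimality

**Intuitive explanation.** Take orthonormal inputs and a bias. One can change the bias and compensate with the remaining weights, leaving every feature fixed. Only weight decay and noise act in this direction. As a result, the mean feature stays tied to the bias, up to fluctuations of variance about $\tau/N$.

Now suppose that a class is split between two distant wells of its loss. A single sample crosses between wells in about $e^{1/T}$ weight-decay times. Given the bias and the head, the samples move independently, so the mean feature fluctuates with covariance about $\Sigma_W/N$. The two estimates are compatible only if $\Sigma_W\lesssim\tau I$. Neither estimate requires the head to reach equilibrium.

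**Main result.**

**Theorem 5.** *Let the inputs be $(\kappa,\varepsilon)$-orthogonal, let $\eta>0$, and suppose that*

$$\lambda t\ \ge\ \frac{NF\,e^{2/T}}{\eta^2\,T}. \tag{3}$$

*For every head and every starting point, the output of noisy gradient descent satisfies $\mathbb E\,\mathcal L_F\le F$. Moreover, for every measurable matrix-valued function $A=A(\theta)$ with $d$ columns and $\|A\|_F\le1$,*

$$\mathbb E\operatorname{tr}\big(A\,\Sigma_W(H)A^\top\big)\le\tau\left(\sqrt{1+\frac1\kappa}+2\eta+\frac{12}{T}\sqrt{\varepsilon\Big(d+\frac{2F}T\Big)}\right)^2. \tag{4}$$

In words, the within-class variance reaches the noise floor in every direction that the head can select. The choice $A=I/\sqrt d$ bounds the total variance. If the head starts with a matrix $W_1$, the choice $A=W_1/\|W_1\|_F$ bounds the variance passed to later layers. For comparison, features whose weight-decay cost is of order one have squared norm of order $1/(N\lambda)=\tau/T$.

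For orthonormal inputs with a bias, the bound is $\tau(\sqrt{1+1/N}+2\eta)^2$. The architecture and the labels then enter only through the initial loss in (3). The leading constant is sharp: for $\ell_c\equiv0$, $\omega^\circ=0$ and $\|A\|_F=1$, the left side equals $(1-K/N)\tau$.

*Proof sketch.* We introduce a Gaussian field $a$ such that, under the Gibbs measure, the features are independent given $a$ and $\theta$. Each conditional law has log-Sobolev constant at most $\tau e^{1/T}$, whatever the head. Since the Fisher information of the output is small, its features can be coupled closely to conditionally independent ones. By construction, $a$ determines the mean feature up to noise of variance $\tau(1+1/\kappa)/N$. This bounds the average conditional variance. Finally, samples of one class see almost the same field, so their conditional means are close. The details are in Appendix A.2.

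**The bias-free DUFM.** For $X=I_N$ there is no common component, and Theorem 5 does not apply. The symmetry behind Theorem 4 takes its place.

**Theorem 6.** *Let $X=I_N$. Suppose that $\theta$ contains a matrix $W_1\in\mathbb R^{d_2\times d}$ with $d_2\le N$, and that each $\ell_c$ depends on $(h,W_1)$ only through $W_1h$. If (3) holds with $\eta=1$, then*

$$\mathbb E\min_{v_1,\dots,v_K}\frac1N\sum_i\min_\pm|h_i\pm v_{c(i)}|^2\le140\,\tau\sqrt{d\,(d+F/T)}.$$

For fixed $d$ and $F$, this is a fraction $O(\sqrt T)$ of the feature scale. At this level of generality the sign cannot be removed, either here or in Theorem 4: an even head does not distinguish $h$ from $-h$.

## 6 Deep ReLU networks collapse on training and test data

Consider the standard network

$$f(x)=W_L\sigma(W_{L-1}\cdots\sigma(W_1\sigma(Wx))\cdots)$$

with the truncated square loss and $K\ge2$ classes of $n$ samples each. Fix $K$, $L$ and the hidden widths arbitrarily, and let $N=Kn\to\infty$. We assume that

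$$N\lambda^{L+1}=\Lambda,\qquad T\to0,\qquad \lambda t\ge Ne^{2/T}/T,\qquad F\le F_0, \tag{5}$$

for constants $\Lambda,F_0>0$. The first condition is the scaling under which the optimal DUFM loss does not depend on $n$. The choice $T=2/\log N$ and $\lambda t=N^2\log N$ is admissible. A small $F_0$ describes the terminal phase of training. We write $O_{\mathbb P}$ for bounds in probability.

**Theorem 7.** *Assume (5), and let the inputs be $(\kappa,\varepsilon)$-orthogonal with $\kappa$ fixed and $\varepsilon=O(T^3)$. The output has $\mathcal L_F\le1/9$ with probability at least $1-9F_0$. On this event, the DNC1 metric of every hidden layer, before and after the ReLU, is $O_{\mathbb P}(T)$.*

Next, let the samples of class $c$ be $x=\mu_c+\xi$, with independent $\xi\sim\mathcal N(0,I_D/D)$. The means $\mu_c$ are orthogonal and satisfy $|\mu_c|^2=\kappa/n$ for a fixed $\kappa>0$. Each input is therefore almost entirely noise. Test samples have a uniformly random class. Put $\alpha=\kappa/(1+\kappa)$.

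**Theorem 8.** *Let $D\ge N/T^6$. Assume (5), where the starting point may depend on the data and $F\le F_0$ holds with probability tending to one. Then the test loss of $f/\alpha$ differs from the training loss of $f$ by $O_{\mathbb P}(\sqrt T)$, and*

$$\limsup_{N\to\infty}\ \mathbb E[\text{test error of }f]\le4F_0.$$

*On the event $\mathcal L_F\le1/9$, the DNC1 metric of every hidden layer is $O_{\mathbb P}(T)$ on both the training set and the test distribution.*

With $T=2/\log N$, dimension $D\ge N\log^6N$ suffices. The conclusion does not follow from the small regularized loss alone. If all widths are at least $K$, there are starting points with $F\le(1+LK/2)\Lambda^{1/(L+1)}+o(1)$ and test error at least $1-1/K$ (Appendix A.3). For small $\Lambda$, noisy training turns these networks into accurate classifiers. Generalization bounds based on temperature [11] do not give this either, since the inverse temperature $N/T$ is much larger than $N$.

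## 7 Conclusion

The geometry of the class means depends on which solution training selects. The collapse of within-class variability does not. It follows from weight decay, noise, and a direction in parameter space along which the fit is constant. This gives a mechanism by which DNC1 can survive in all the competing solutions found in [21].

Our dynamical results use continuous time, injected noise, bounded losses and nearly orthogonal inputs. They preserve a good fit but do not promise to find one. It also remains open whether a global optimum of the bias-free ReLU DUFM with $L\ge3$ can contain two opposite features of one class. By Theorem 4, this is the only way in which DNC1 could fail there.

## A Proofs

### A.1 Global optima collapse for every head

**Proof of Theorem 4.** With the weights and bias fixed, the objective is a sum over the columns of $H$. Thus $h_i$ and $h_j$ minimize the same function. Replacing $h_i$ by $h_j$ therefore gives a second global minimizer.

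For a symmetric matrix $E$, the fit is constant along the curve $(e^{sE}H,\,W_1e^{-sE})$. Differentiating the regularizer at $s=0$ gives

$$\langle E,\ \lambda_HHH^\top-\lambda_WW_1^\top W_1\rangle=0.$$

Subtracting this identity for the two minimizers gives $\langle E,h_ih_i^\top-h_jh_j^\top\rangle=0$ for all $E$. This proves part 1.

Under the constraint $H\ge0$, diagonal matrices $E$ are still admissible. Hence $h_i$ and $h_j$ have the same squared entries and are equal. If $b$ is trained and $H$ is unconstrained, use the curves $(H+sv\mathbf 1^\top,\ b-sW_1v)$ for $v\in\mathbb R^d$. They give $\lambda_HH\mathbf 1=\lambda_bW_1^\top b$ at both minimizers, so $h_i=h_j$. This proves part 2.

For part 3, suppose that $h_j=-h_i\ne0$ and put $z=W_1h_i$. Both $\sigma(z)$ and $\sigma(-z)$ are non-zero, since otherwise the zero feature would give the same output at lower cost. This contradicts (a).

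Under (b) or (c), the loss of each sample is differentiable in the output of $W_2$, at both minimizers. Let $\delta_\pm$ be its gradients at $W_2\sigma(\pm z)$. Subtracting the two stationarity conditions for $W_2$ gives

$$\delta_+\sigma(z)^\top=\delta_-\sigma(-z)^\top.$$

The vectors $\sigma(z)$ and $\sigma(-z)$ are non-zero and have disjoint supports, so $\delta_+=0$. Replacing $h_i$ by $(1-s)h_i$ then changes the fit by $o(s)$ and lowers the regularizer by $\lambda_H|h_i|^2s+o(s)$. This contradicts optimality. ∎

### A.2 Variability collapse does not need optimality

Let $\gamma=\mathcal N(0,\tau I)$, and define the Gibbs measure

$$d\pi=Z_\pi^{-1}\exp\Big(-\frac1T\sum_i\ell_{c(i)}(h_i;\theta)\Big)d\gamma,\qquad Z_\pi\le1.$$

Noisy gradient descent is the $\pi$-reversible diffusion with Dirichlet form $\frac TN\int|\nabla\varphi|^2d\pi$. Let $\rho$ be the law of its output and $u=d\rho/d\pi$. The Fisher information is $I(\rho|\pi)=\mathbb E_\rho|\nabla\log u|^2$. Expectations are under $\rho$ unless stated otherwise, and $\|Z\|_2=(\mathbb E\|Z\|_F^2)^{1/2}$. Three auxiliary lemmas are proved at the end of this subsection.

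**Proof of Theorem 5.** The bound on $\mathbb E\mathcal L_F$ is part of Lemma 9.

*Step 1: Decoupling the samples.* Put

$$v=(1-\varepsilon)\tau,\qquad S=\frac{X^\top X}{1-\varepsilon},\qquad J=I-S^{-1}.$$

Definition 2 gives $J\succeq\frac{\kappa}{1+\kappa}ww^\top$. Write $W=H(X^\top X)^{-1}X^\top+W_\perp$ with $W_\perp X=0$. Under each of $\gamma,\pi,\rho$, adjoin an independent standard Gaussian matrix $\zeta\in\mathbb R^{d\times N}$ and set

$$a=HJ+\sqrt v\,\zeta J^{1/2},\qquad V=(a,\theta,W_\perp).$$

This changes neither the relative densities nor the relative entropies.

Under $\gamma$, the rows of $H$ are independent $\mathcal N(0,vS)$ vectors. A row of $a$ has covariance $v(JSJ+J)=v(S-I)$. Its cross-covariance with the corresponding row of $H$ is $vSJ=v(S-I)$. Hence $H-a$ is independent of $V$ and has independent $\mathcal N(0,v)$ entries. It follows that, under $\pi$ and given $V$, the columns $h_i$ are independent, with densities proportional to

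$$\exp\Big(-\frac{\ell_{c(i)}(h;\theta)}T-\frac{|h-a_i|^2}{2v}\Big).$$

By Lemma 11, their joint law has log-Sobolev constant at most $ve^{1/T}$. Also, $|\nabla_H\log u|^2\le|\nabla_W\log u|^2/(1-\varepsilon)$. Lemma 10 and (9) therefore provide a random matrix $\tilde H$ that has exactly this product law given $V$, with

$$\|H-\tilde H\|_2\le\eta\sqrt\tau. \tag{6}$$

Here $V$ keeps its law under $\rho$. Put $M=\mathbb E[\tilde H\mid V]$.

*Step 2: The conditional variances are small.* The lower bound on $J$ implies that $w$ lies in the range of $J$ and that $w^\top J^+w\le1+1/\kappa$. For $r=J^+w$ we have

$$ar-Hw=\sqrt v\,\zeta J^{1/2}r.$$

Since $\zeta$ is independent of $\theta$ and $\|A\|_F\le1$, this gives $\|A(Hw-ar)\|_2^2\le\tau(1+1/\kappa)$.

The quantities $A$ and $ar$ are functions of $V$. Given $V$, the columns of $\tilde H-M$ are independent and centered. Therefore

$$\frac{\|A(\tilde H-M)\|_2}{\sqrt N}=\|A(\tilde H-M)w\|_2\le\|A(\tilde Hw-ar)\|_2\le\sqrt\tau\Big(\sqrt{1+1/\kappa}+\eta\Big). \tag{7}$$

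The first inequality holds because the conditional mean minimizes the mean squared error. The second uses (6).

*Step 3: The conditional means of a class are close.* For fixed $\theta$, the $i$-th column of $M$ is a function of $a_i$, and this function depends only on the class of $i$. By Lemma 11 it is $(6/T)$-Lipschitz. Hence (1) gives $\|MP\|_F\le(6/T)\|aP\|_F$.

Under $\gamma$, the rows of $aP$ are independent with covariance $vP(S-I)P\preceq2\varepsilon\tau I$. The moment bound (10) gives $\|aP\|_2^2\le2\varepsilon\tau(2dN+4NF/T)$. Thus

$$\frac{\|MP\|_2}{\sqrt N}\le\frac{12}T\sqrt{\varepsilon\tau\,(d+2F/T)}. \tag{8}$$

Finally, $AHP=A(H-\tilde H)P+A(\tilde H-M)P+AMP$. The triangle inequality and (6)–(8) prove (4). ∎

**Proof of Theorem 6.** Here $H=W$. Define

$$Q=HH^\top-W_1^\top W_1-\tau(N-d_2)I,\qquad M=HH^\top+W_1^\top W_1.$$

By (10), $\mathbb E\operatorname{tr}M\le m:=4\tau N(d+F/T)$.

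*Step 1: Balancedness holds up to noise.* For a symmetric matrix $E$, let $\mathcal V_E$ be the vector field with components $(EH,-W_1E)$ in the variables $(H,W_1)$. It preserves the fit, and its divergence is $(N-d_2)\operatorname{tr}E$. Integration by parts gives

$$\mathbb E[\varphi\,\langle Q,E\rangle]=\tau\,\mathbb E[\mathcal V_E\cdot\nabla\varphi]+\tau\,\mathbb E[\varphi\,\mathcal V_E\cdot\nabla\log u]$$

for bounded smooth $\varphi$ with $\mathcal V_E\cdot\nabla\varphi$ integrable. A cutoff at infinity justifies this identity, since $\mathcal V_E$ grows linearly.

Fix $b>0$ and put $\Phi(Q)=Q/\sqrt{\|Q\|_F^2+b^2}$. Take $\varphi=\langle\Phi(Q),E\rangle$ and sum over an orthonormal basis of symmetric matrices $E$. We bound the three resulting terms.

- The left side is $\mathbb E\langle Q,\Phi(Q)\rangle\ge\mathbb E\|Q\|_F-b$.
- The derivative of $Q$ along $\mathcal V_E$ is $EM+ME$. On symmetric matrices, the map $E\mapsto EM+ME$ is positive semidefinite with trace $(d+1)\operatorname{tr}M$. Since $0\preceq D\Phi\preceq I/b$, the first term on the right is at most $\tau(d+1)m/b$.
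- We have $|\mathcal V_{\Phi(Q)}|^2\le\operatorname{tr}M$. By Cauchy–Schwarz and (9), the last term is at most $\tau\sqrt{m\,I(\rho|\pi)}\le\sqrt{\tau m}$.

Choosing $b=\sqrt{\tau(d+1)m}$ yields $\mathbb E\|Q\|_F\le4\sqrt{d\tau m}$.

*Step 2: Resampling.* Under $\pi$ and given $\theta$, the columns of $H$ are independent, and their laws depend only on the class. Lemmas 9–11 give $\tilde H$ with this conditional law and $\|H-\tilde H\|_2\le\sqrt\tau$. Hence

$$\mathbb E\|HH^\top-\tilde H\tilde H^\top\|_F\le\sqrt\tau\,(2\sqrt m+\sqrt\tau)\le3\sqrt{\tau m}.$$

Let $H'$ be an independent copy of $\tilde H$ given $\theta$, and put $\Delta_i=\tilde h_i\tilde h_i^\top-h_i'h_i'^\top$. Both $\tilde H\tilde H^\top$ and $H'H'^\top$ are within $7\sqrt{d\tau m}$, in expectation, of the same function of $\theta$. Thus $\mathbb E\|\sum_i\Delta_i\|_F\le14\sqrt{d\tau m}$.

Given $\theta$, the $\Delta_i$ are independent and symmetrically distributed, so we may multiply them by independent random signs. A random signed sum $Z$ of fixed vectors satisfies $\mathbb E|Z|^4\le3(\mathbb E|Z|^2)^2$. By Hölder's inequality, $\mathbb E|Z|\ge(\mathbb E|Z|^2/3)^{1/2}$. Therefore

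$$\mathbb E\Big(\sum_i\|\Delta_i\|_F^2\Big)^{1/2}\le14\sqrt{3d\tau m}.$$

For any vectors $x,y$,

$$\|xx^\top-yy^\top\|_F^2\ge\tfrac12|x-y|^2|x+y|^2\ge\tfrac12\min_\pm|x\pm y|^4.$$

By Cauchy–Schwarz,

$$\mathbb E\frac1N\sum_i\min_\pm|\tilde h_i\pm h_i'|^2\le14\sqrt{6d\tau m/N}\le69\,\tau\sqrt{d(d+F/T)}.$$

Let $v_c$ be the first column of $H'$ in class $c$. The expectation is unchanged if each $h_i'$ is replaced by $v_{c(i)}$. Replacing $\tilde h_i$ by $h_i$ then at most doubles the bound and adds $2\tau$. ∎

We now turn to the auxiliary lemmas. A measure $\nu$ has *log-Sobolev constant* $C$ if $\mathrm{KL}(\mu|\nu)\le\frac C2I(\mu|\nu)$ for all $\mu$. We use four standard facts.

- A Gaussian with covariance at most $vI$ has constant $v$ [1].
- A product of measures with constant $C$ has constant $C$ [1].
- Reweighting by $e^{-U}$ multiplies the constant by at most $e^{\sup U-\inf U}$ (Holley–Stroock; see [1]).
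- Constant $C$ implies $\mathcal W_2^2(\mu,\nu)\le2C\,\mathrm{KL}(\mu|\nu)$, where $\mathcal W_2$ is the quadratic Wasserstein distance [17, 4].

**Lemma 9.** *We have $\mathbb E\mathcal L_F+\frac TN\mathrm{KL}(\rho|\gamma)\le F$. Under (3),*

$$\tau^2e^{2/T}I(\rho|\pi)\le\eta^2\tau. \tag{9}$$

*If $Z\in\mathbb R^k$ is a linear function of $(\omega,\zeta)$ whose covariance under $\gamma$ is at most $vI$, then*

$$\mathbb E|Z|^2\le v\big(2k+4\,\mathrm{KL}(\rho|\gamma)\big)\le v\,(2k+4NF/T). \tag{10}$$

*Proof.* Let $\rho_s$ be the law of $\omega_s$. The entropy dissipation inequality for reversible diffusions [1, Section 5.2] reads

$$\mathrm{KL}(\rho_s|\pi)+\frac TN\int_0^sI(\rho_r|\pi)\,dr\le\mathrm{KL}(\rho_0|\pi).$$

For any law $\mu$,

$$\mathbb E_\mu\mathcal L_F+\frac TN\mathrm{KL}(\mu|\gamma)=\frac TN\big(\mathrm{KL}(\mu|\pi)-\log Z_\pi\big).$$

This functional is convex, does not increase along the dynamics, and equals $F$ at $\rho_0$. Since $\rho=\frac1t\int_0^t\rho_s\,ds$, the first claim follows.

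Since $Z_\pi\le1$, we also have $\mathrm{KL}(\rho_0|\pi)\le NF/T$. Convexity of the Fisher information gives $I(\rho|\pi)\le N^2F/(T^2t)$. Together with (3), this is (9).

For (10), couple the laws of $Z$ under $\rho$ and $\gamma$ optimally. Their mean squared distance is at most $2v\,\mathrm{KL}(\rho|\gamma)$, by the transport inequality and data processing. The claim follows from $|x+y|^2\le2|x|^2+2|y|^2$. ∎

**Lemma 10.** *Let the law of $(U,V)$ under $\rho$ have density $u$ with respect to its law under $\pi$. Suppose that every conditional law $\pi(dU\mid V)$ has log-Sobolev constant $C$. Then, on an extension of the probability space of $\rho$, there is $\tilde U$ with conditional law $\pi(\cdot\mid V)$ given $V$, such that*

$$\mathbb E|U-\tilde U|^2\le C^2\,\mathbb E|\nabla_U\log u|^2.$$

*Proof.* Given $V$, the density of $\rho(\cdot\mid V)$ with respect to $\pi(\cdot\mid V)$ is proportional to $u(\cdot,V)$. The transport and log-Sobolev inequalities bound the squared Wasserstein distance between these laws by $C^2\,\mathbb E[|\nabla_U\log u|^2\mid V]$. Choose optimal couplings measurably in $V$ [25, Corollary 5.22] and average. ∎

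**Lemma 11.** *Let $\ell:\mathbb R^d\to[0,1]$ and $T\le1$. Let $\nu_a$ have density proportional to $\exp(-\ell(h)/T-|h-a|^2/(2v))$. Any product of such measures has log-Sobolev constant $ve^{1/T}$. The mean of $\nu_a$ is a $(6/T)$-Lipschitz function of $a$.*

*Proof.* The first claim follows from the first three facts above. For the second, the Jacobian of the mean is $\mathrm{Cov}(\nu_a)/v$. The density of $\nu_a$ with respect to $\mathcal N(a,vI)$ is at most $e^{1/T}$, so the relative entropy is at most $1/T$. For a unit vector $e$, the argument for (10) with $k=1$ gives

$$\mathbb E_{\nu_a}\langle e,h-a\rangle^2\le v(2+4/T)\le6v/T.$$

Hence $\mathrm{Cov}(\nu_a)\preceq(6v/T)I$. ∎

### A.3 Deep ReLU networks collapse on training and test data

**Proof of Theorem 7.** The probability bound is Markov's inequality. Condition (3) holds with $\eta^2=F_0$. Theorem 5 with $A=I/\sqrt d$ therefore gives $\operatorname{tr}\Sigma_W(H)=O_{\mathbb P}(\tau)$.

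Let $\Pi=\prod_{l=1}^L\|W_l\|_F$. By (10), $\mathbb E\,\lambda|\theta|^2\le2pT/N+4F_0$. Hence

$$\Pi^2\tau\le(\lambda|\theta|^2)^L\,T/\Lambda=O_{\mathbb P}(T). \tag{11}$$

Any constant prediction has average loss at least $1/4$, because its losses on two distinct classes sum to at least $1/2$. The square root of the loss is $(1/\sqrt2)$-Lipschitz in the prediction. Comparing the network with its mean prediction shows that, if $\mathcal L_F<1/4$, the total variance of the outputs is at least $2(\frac12-\sqrt{\mathcal L_F})^2$.

Let $Z$ be the representation in any hidden layer. The maps from $H$ to $Z$ and from $Z$ to the output have Lipschitz constants whose product is at most $\Pi$. Apply the first map to the within-class variance and the second to the total variance. This gives

$$\frac{\operatorname{tr}\Sigma_W(Z)}{\operatorname{tr}\Sigma_W(Z)+\operatorname{tr}\Sigma_B(Z)}\le\frac{\Pi^2\operatorname{tr}\Sigma_W(H)}{2(\frac12-\sqrt{\mathcal L_F})^2}. \tag{12}$$

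On the event $\mathcal L_F\le1/9$, the right side is $O_{\mathbb P}(T)$. Since $T\to0$, so is the DNC1 metric. ∎

**Proof of Theorem 8.**

*Step 1: The data.* Let $U$ have columns $\mu_c/|\mu_c|$, let $\Xi$ hold the training noise vectors, and put $G=[U,\Xi]$. We use the following Gaussian estimate [6]. The singular values of a standard Gaussian $k\times k'$ matrix with $k\ge k'$ lie within $\sqrt{k'}+s$ of $\sqrt k$, with probability at least $1-2e^{-s^2/2}$. Applying it to $\sqrt D\,\Xi$ and $\sqrt D\,\Xi^\top U$ with $s=\sqrt N$ gives

$$\|G^\top G-I\|_{\rm op}\le\varepsilon:=8\sqrt{N/D}\le8T^3$$

with probability tending to one. We condition on data for which this bound and $F\le F_0$ hold.

Let $Y$ be the $K\times N$ one-hot label matrix. Then

$$X=GX_0,\qquad X_0=\begin{pmatrix}\sqrt{\kappa/n}\,Y\\ I_N\end{pmatrix},\qquad X_0^\top X_0=I+\kappa(I-P).$$

Thus the inputs are $(\kappa,\varepsilon)$-orthogonal, and Theorem 7 applies.

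*Step 2: Test features.* Let $\bar x_c$ and $\bar h_c=W\bar x_c$ be the training class means. The vectors $r_c=\mu_c-\alpha\bar x_c$ are the columns of $GR_0$, where

$$R_0=\begin{pmatrix}(1-\alpha)\sqrt{\kappa/n}\,I_K\\-\alpha Y^\top/n\end{pmatrix},\qquad X_0^\top R_0=0,\qquad R_0^\top R_0=\frac\alpha nI_K.$$

In particular, $|r_c|^2\le2/n$. Let $P_X$ be the projection onto the span of the inputs. We have $X^\top GR_0=X_0^\top(G^\top G-I)R_0$, and $|Xy|^2\ge|X_0y|^2/2$ for all $y$. Together these give $|P_Xr_c|^2\le2\varepsilon^2/n$.

For a test sample of class $c$, we have $Wx-\alpha\bar h_c=W(r_c+\xi)$. Split $W=WP_X+W_\perp$. By (10), $\mathbb E\|WP_X\|_F^2=O(\tau N/T)$, so

$$\mathbb E|WP_X(r_c+\xi)|^2\le O(\tau N/T)\Big(\frac{2\varepsilon^2}n+\frac1D\Big)=O(\tau\varepsilon^2/T).$$

Under $\pi$, the matrix $W_\perp$ is independent of $(H,\theta)$ and is Gaussian with variance $\tau$ in each coordinate of its subspace. Lemma 10 and (9) couple $W_\perp$ to such a Gaussian with mean squared error at most $\eta^2\tau$, independently of the test sample. Hence

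$$\mathbb E|W_\perp(r_c+\xi)|^2\le2(d+\eta^2)\,\tau\,(|r_c|^2+1).$$

Together, these bounds give $\mathbb E|Wx/\alpha-\bar h_c|^2=O(\tau)$.

*Step 3: Test loss and collapse.* By homogeneity, $f(x)/\alpha$ is the output of the head at the feature $Wx/\alpha$. The loss is $\sqrt2\,\Pi$-Lipschitz in the feature. By Step 2, Theorem 5 and (11), both the test loss of $f/\alpha$ and the training loss of $f$ are within $O_{\mathbb P}(\sqrt T)$ of $\frac1K\sum_c\ell_c(\bar h_c;\theta)$.

The losses are bounded, so their expected difference tends to zero. A wrong or tied prediction has loss at least $1/4$, and $f$ and $f/\alpha$ predict the same class. Since $\mathbb E\mathcal L_F\le F_0$, the bound on the test error follows.

Finally, the derivation of (12) holds for any class-balanced distribution of features. Apply it to $Wx/\alpha$. Its within-class variance is $O_{\mathbb P}(\tau)$, and its loss is at most $1/9+o_{\mathbb P}(1)$ on the stated event. The DNC1 metric is invariant under rescaling, which proves collapse on the test distribution. ∎

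**A starting point that only memorizes.** Suppose that all widths are at least $K$, and work on the event of Step 1. Put $s=N^{1/(2L+2)}$ and take

$$W^\circ=[\,0,\ s^{-L}Y\,]\,G^+,\qquad W_l^\circ=sI_K,$$

padded with zeros. Then $W^\circ x_i=s^{-L}e_{c(i)}$, so the training data are fitted exactly. Since $\|W^\circ\|_F^2\le2s^2$ and $\lambda s^2=\Lambda^{1/(L+1)}$, the regularizer is at most $(1+LK/2)\Lambda^{1/(L+1)}$. The initial perturbation changes the fit by $o(1)$, because $\tau s^{2L}=T\Lambda^{-1/(L+1)}\to0$. However, $W^\circ\mu_c=0$ for all $c$. The prediction on a test sample is therefore independent of its class, and the test error is at least $1-1/K$.
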